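# Near-Instance-Optimal Averaging of Large Policies over Unpredictable Networks via Coded Segment Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Federated Learning (DFL) lets reinforcement learning agents collaborate without a server. In highly dynamic environments, however, a contact may carry only a few segments of a policy, and nobody knows which contacts come next. We study, for each individual network, how long $N$ such agents need to obtain the exact average that a server would have computed. Call a time interval a *window* if any one agent, using the whole network with perfect foresight, could deliver its model to any other agent within it. No protocol can average in less than one window. We design Coded Segment Mixture (CSM), which averages in $O(\log^2N)$ windows with high probability and needs no knowledge of the topology. The network may be directed, lossy, delayed and never connected, provided that it does not react to the protocol's random choices. Parameters must have at least $\log N$ bits. A packet must hold a few parameters and $\tilde\Omega(N^2P)$ bits, where $P$ is the number of packets per model. On reliable point-to-point links with arbitrary time-varying bandwidths, the packet condition can be replaced by a model dimension of $\tilde\Omega(N^6)$. In the packet model, we also show that $\Omega(\log N)$ windows are sometimes necessary, and that the packet condition cannot simply be dropped. As an application, agents sharing a finite maximum entropy task obtain a common policy that matches the best of them in every state, up to value estimation error.

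## I. Introduction

Multi-Agent Reinforcement Learning (MARL) for vehicles, drones and robots often alternates between local training, for instance with Soft Actor-Critic (SAC) [2], and the averaging of policy parameters. With a server, each agent uploads one model and downloads one model. Without a server, the average has to be assembled from whatever contacts occur.

### A. Problem Statement and Motivation

Yu, Li, Liang and Zhao [1] ask whether fully distributed agents can approach centralized performance at a low communication cost. Building on segmented gossip [3], they cut a policy into segments, fetch different segments from different neighbors, and regulate which reconstructed policies are mixed in. Their simulations are encouraging. They leave open how much communication time the absence of a server really costs.

There is an obvious lower bound. The average depends on every model, so the network must be able to carry one model from any agent to any other. We ask whether averaging all $N$ models is nearly as fast as this single delivery, on every network.

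Segmentation is what makes the question hard. A relay that holds two complete models can add them and forward one. A relay that holds unrelated segments of two models has nothing to add. If future contacts were known, the senders could arrange for matching segments to meet, but in a dynamic network they cannot. Handling the segments one after another may waste a window on each of them. Giving up on addition and collecting all the models may cost a factor of $N$.

We resolve the difficulty by deciding where to add *after* the contacts have occurred. The agents first exchange coded segments. We prove that, whatever the network does, a small set of agents soon holds a constant fraction of all the information. These agents are identified in retrospect, and each replaces what it has received by one model-sized vector.

### B. Contribution

- We propose the Coded Segment Mixture (CSM) algorithm. Under the size conditions of Theorem 1, it computes the exact average within $O(\log^2N)$ windows on every fixed but unknown contact schedule, with all control information counted. One window is necessary on every schedule, even with foresight. Corollary 1 covers large models on reliable links with arbitrary time-varying bandwidths.
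- We prove a concentration theorem for flows in time-varying networks (Theorem 2). It turns guarantees for one sender at a time into a simultaneous flow from many senders to few receivers. It needs no symmetry, stability or instantaneous connectivity.
- We show that the overhead cannot be made smaller than order $\log N$, and that with very short packets it becomes nearly linear in $N$ for protocols that never output a wrong answer (Theorem 3).
- For Maximum Entropy Reinforcement Learning (MERL) in a common finite environment, we obtain a mixed policy that is as good as every agent's policy in every state, up to value estimation error (Corollary 2).

### C. Related Works

Gossip is the standard tool of DFL. On time-varying connected undirected graphs, it reaches accuracy $\epsilon$ in $O(N^2\log(1/\epsilon))$ rounds of whole-model exchanges [4]. Segmented variants [1], [3] distribute the load over several links, but do not compute the exact average. Tyurin [5] studies optimal decentralized optimization when the bandwidths are symmetric and fixed. In a known acyclic network, a receiver can compute a finite-field sum at the min-cut rate [6], [7]. The code depends on the entire network, which in our setting includes the future.

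For unknown dynamic networks [8], dissemination is well understood. Random linear network coding [9] pipelines it efficiently [10], and Haeupler, Kim and Médard [11] prove that it finishes in optimal time on every non-adaptive schedule. This is the closest result to ours. Applied to averaging, it collects all $N$ models, which takes $O(N)$ windows and can take $\Omega(N)$. We know of no better published guarantee for exact averaging that holds on every schedule. Work on aggregation assumes periods of stability [12], [13], restricts each node to one transmission [14], or proves lower bounds for short messages [15]. Table I summarizes the comparison.

**TABLE I: Comparison with related literature** (● yes, ○ no)

| References | Exact average | Unknown dynamics | Near-optimal time on each network covered | Brief description |
|---|:-:|:-:|:-:|---|
| [1], [3], [4] | ○ | ● | ○ | Gossip, with or without segments |
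| [5]–[7] | ● | ○ | ● | Network known in advance |
| [10], [11] | ● | ● | ○ | All $N$ models are collected |
| **This work** | ● | ● | ● | $O(\log^2N)$ windows, under size conditions |

Several ingredients come from earlier work. Dutta et al. [16] change the number of data holders geometrically, by flows in a time-expanded graph, for offline dissemination in connected undirected networks. Lemma 1 is the path-following argument of Jaggi et al. [17]. Theorem 2 is related in spirit to Mader's results on disjoint paths in digraphs of large out-degree [18], and the use of outdated network knowledge recalls [19]. The mixing rule of Corollary 2 is policy switching [20]. Theorem 3(b) adapts the cycle-promise method of [21], [22] and the polynomial argument of [23].

### D. Paper Organization

Section II fixes the notation, and Section III describes the model. Section IV states the main theorem. Section V presents CSM and proves the concentration theorem. Section VI gives the lower bounds, and Section VII concludes. The remaining proofs are in the Appendix.

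## II. Preliminary

Table II lists the main notation. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

**TABLE II: Main notation**

| Notation | Definition |
|---|---|
| $\theta^{(i)},\ \Sigma$ | Parameters of agent $i$, and their sum over all agents |
| $d,\ w$ | Number of parameters, and bits per parameter |
| $b,\ P$ | Bits per packet, and packets per model, $P=\lceil dw/b\rceil$ |
| $\lambda_{ij}(I)$ | Packets deliverable from $i$ to $j$ during the interval $I$ |
| $\tau_k$ | End of the $k$-th window |
| $\mathbb F,\ g$ | Coding field, and field symbols per model |
| $m_v,\ M$ | Symbols for which agent $v$ is responsible, and their total |

Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, discount $\gamma<1$ and temperature $\alpha\ge0$. The soft value $V^\pi$ of a policy $\pi$ is the fixed point of the monotone $\gamma$-contraction

$$(\mathcal T^\pi V)(s)=\alpha H(\pi(\cdot|s))+\mathbb E_{a\sim\pi(\cdot|s),\,s'}\big[r(s,a)+\gamma V(s')\big].$$

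We use linear programming duality and the integral max-flow min-cut theorem. All our arcs have capacity one or infinity. A flow of integer value $\phi$ therefore gives $\phi$ paths, no two of which share a unit arc.

## III. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ agents, which know $N$ and their own indices.

*1) Local Learning Phase:* Each agent trains by any method and obtains a fixed-point parameter vector $\theta^{(i)}\in\{0,\dots,2^w-1\}^d$.

*2) Communication-Assisted Mixing Phase:* Time is divided into slots $1,2,\dots$. A *schedule* is a collection of transmissions $e=(u_e,t_e,R_e)$, finitely many in each slot. In slot $t_e$, agent $u_e$ emits a $b$-bit packet computed from its input, its coins and the packets it received in earlier slots. For every pair $(v,t)\in R_e$, where $t\ge t_e$, agent $v$ receives this packet in slot $t$.

The schedule is arbitrary, but it is fixed independently of the coins. The agents do not know it, and a sender is not told $R_e$. The model covers unicast and broadcast, one-way links, losses, delays, unequal rates and long disconnections.

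### B. Problem Formulation

Every agent must output $\Sigma=\sum_i\theta^{(i)}$, and hence the exact average, as early as possible.

For an interval $I=(t_0,t_1]$, define the time-expanded network $\mathcal N(I)$ as follows.

- There is an *agent node* $(v,t)$ for each $v\in[N]$ and $t_0\le t\le t_1$, with infinite *memory arcs* $(v,t-1)\to(v,t)$.
- Each transmission with $t_e\in I$ has a node $[e]$ and a unit *transmission arc* $(u_e,t_e-1)\to[e]$.
- There is an infinite arc $[e]\to(v,t)$ for each $(v,t)\in R_e$ with $t\le t_1$.

For $i\ne j$, let $\lambda_{ij}(I)$ be the maximum flow from $(i,t_0)$ to $(j,t_1)$. Since data can wait on memory arcs, $\lambda_{ij}$ is superadditive over consecutive intervals. Set $\tau_0=0$ and

$$\tau_k=\min\big\{t>\tau_{k-1}:\ \lambda_{ij}((\tau_{k-1},t])\ge P\ \text{ for all }i\ne j\big\},\tag{1}$$

with $\min\emptyset=\infty$. The interval $(\tau_{k-1},\tau_k]$ is the $k$-th *window*. In (1), each pair has the whole network to itself. A window need not support two deliveries at once.

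## IV. Averaging Time Bound Theorem for Arbitrary Schedules

**Theorem 1 (Averaging Time Bound).** *There are absolute constants $c_0,c_1$ with the following property. Let $0<\delta\le1/2$, $w\ge\log N$ and*

$$b\ge\max\big\{6w,\ c_0N^2P\log N\,\log(NP/\delta)\big\}.\tag{2}$$

*Then CSM, which depends only on $N,d,w,b,\delta$, never outputs a wrong sum. For every schedule and all inputs, with probability at least $1-\delta$, all agents output $\Sigma$ by time $\tau_K$, where $K=\lceil c_1\log^2N\rceil$.*

*Conversely, fix any schedule, any $t<\tau_1$, and any protocol, even one designed for that schedule. On uniformly random inputs, some agent fails to output $\Sigma$ by time $t$ with probability at least $1/2$.*

We prove the theorem in Appendix A.

**Remark:** The agents need not know where the windows begin or end. As a simple example, suppose that in every slot each agent broadcasts to its neighbors in some connected graph. The source side of a finite cut contains an increasing set of agents, which grows in at most $N-2$ slots. In every other slot, some transmission arc is cut. Hence

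$$\tau_k\le k(N+P-2),\tag{3}$$

and CSM takes $O((N+P)\log^2N)$ slots. Collecting all models at the end of a fixed path takes about $NP$ slots. Theorem 1 applies equally when no slot is connected and no contact carries more than one packet.

On reliable links, the agents can form long packets themselves. A *link schedule* consists of one-bit transmissions. Each has a single receiver, which is known to the sender and receives the bit in the same slot. Thus every directed link has an arbitrary time-varying bandwidth. Its windows are defined by (1) with $dw$ in place of $P$.

**Corollary 1.** *There is an absolute constant $c_2$ such that the following holds for $0<\delta\le1/2$, $w\ge\log N$ and $d\ge c_2N^6\log(N/\delta)$. On every link schedule, a single protocol gives all agents the exact sum within $O(\log^2N)$ windows, with probability at least $1-\delta$.*

Any federated algorithm whose server only adds the uploaded vectors can therefore be run without the server, with identical iterates. Repeated sums also yield a mixed policy with a guarantee relative to all agents.

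**Corollary 2.** *Assume the conditions of Theorem 1 with $d=|\mathcal S||\mathcal A|$, and let the agents share a finite MERL task. Agent $i$ holds a policy $\pi_i$ whose probabilities are multiples of $1/(2^w-1)$. It also holds an estimate $\hat V_i$, with values on a common grid of $2^w$ levels, such that $\|\hat V_i-V^{\pi_i}\|_\infty\le\epsilon$. With probability at least $1-(2w+1)\delta$, all agents obtain within $O(w\log^2N)$ windows the same policy $\pi_{\rm mix}$, and*

$$V^{\pi_{\rm mix}}(s)\ge\max_iV^{\pi_i}(s)-\frac{2\epsilon}{1-\gamma}\qquad\text{for all }s.$$

Both corollaries are proved in Appendix B.

## V. Policy Collaboration with Coded Segment Mixture

### A. Algorithm Design

*1) Coded Segment Exchange:* Fix a prime $p$ with $N2^w<p\le2N2^w$. A residue modulo $p$ fits in $3w$ bits, and $\Sigma$ is determined by its residues. Let $\ell=\lfloor b/(6w)\rfloor\ge b/(12w)$ and $\mathbb F=\mathbb F_{p^\ell}$. A segment of $\ell$ parameters is identified additively with one *symbol* of $\mathbb F$, which occupies at most $b/2$ bits. After padding, a model consists of $g=12P$ symbols.

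CSM proceeds in phases. In each phase, agent $v$ is responsible for a vector $z_v\in\mathbb F^{m_v}$ with $m_v\le g$. Every agent in that phase knows matrices $D_1,\dots,D_N$ such that

$$\Sigma=\sum_vD_vz_v.\tag{4}$$

Initially $z_v=\theta^{(v)}$ and $D_v$ is the identity. Write $M=\sum_vm_v$ and $z=(z_1,\dots,z_N)\in\mathbb F^M$.

Each agent keeps a list of symbols, which starts with the entries of $z_v$. Every listed symbol is the value at $z$ of a linear form. Let $\mathcal K_v$ be the span of the forms in the list of $v$, and put $\mathcal K_B=\sum_{v\in B}\mathcal K_v$.

Fix $\Xi\subseteq\mathbb F$ with $|\Xi|=\lceil5N^4g^2/\delta\rceil$. When an agent $u$ with list $y_1,\dots,y_n$ transmits, it draws a fresh uniform $\beta\in\Xi$ and sends

$$y_1+\beta y_2+\dots+\beta^{n-1}y_n,\tag{5}$$

labeled by the phase and $(u,n,\beta)$. A receiver $v$ in the same phase appends this symbol if its form lies outside $\mathcal K_v$. It then creates a *record*, consisting of the label, the index $v$ and the position in its list.

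Every packet carries all records known to its sender. A record thus always travels with the records on which it depends. Whoever knows a record or a packet can compute the corresponding form.

*2) Regulated Selection and Mixture:* As long as $M\ge100g$, agent 1 decides when the phase ends. It needs no special links for this. Its records describe a prefix of each agent's list, including at least the initial entries. Let $\hat{\mathcal K}_v\subseteq\mathcal K_v$ be the span of that prefix.

Starting from $B=\emptyset$, agent 1 scans $v=1,\dots,N$ and admits $v$ to $B$ if

$$\dim(\hat{\mathcal K}_B+\hat{\mathcal K}_v)>\dim\hat{\mathcal K}_B+2g.\tag{6}$$

Let $\rho=\dim\hat{\mathcal K}_B$ at the end of the scan. If $\rho\ge M/4$, agent 1 closes the phase. Its *decision*, which lists the $N$ prefix lengths, then travels with the records.

An agent that learns the decision recomputes $B$ and makes the following choices by a fixed rule. It completes $\hat{\mathcal K}_B$ to the space of all forms with $M-\rho$ coordinate forms. These coordinates belong to agents outside $B$. Let $z_v'$ consist of the chosen coordinates of $z_v$, and let $\mathbf y_v$ be the announced prefix of the list of $v$. The $g$ forms on the right side of (4) can then be rewritten as

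$$\Sigma=\sum_{v\in B}E_v\mathbf y_v+\sum_{v\notin B}D_v'z_v',\tag{7}$$

with matrices $E_v,D_v'$ that every agent can compute.

Each $v\in B$ now sets $z_v'=E_v\mathbf y_v\in\mathbb F^g$, with $D_v'$ the identity. It does not have to decode anybody's model. This restores (4) for the next phase. By (6), $|B|\le\rho/(2g)$, so the new total is

$$M'=g|B|+M-\rho\le M-\rho/2\le\tfrac78M.\tag{8}$$

The first phase with $M<100g$ is final. In it, each agent waits until it can solve for $z$.

**Algorithm 1: CSM at agent $v$**

1. Encode $\theta^{(v)}$ as $z_v$ and enter the first phase.
2. At each transmission, send (5), its label, and all known records and decisions.
3. At each reception, store the records and decisions, and apply new decisions in order by (7). If the packet belongs to the current phase and its form is new, append it and create a record.
4. If $v=1$ and $M\ge100g$, run the scan (6) whenever the records change. If $\rho\ge M/4$, issue and apply a decision.
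5. If $M<100g$ and the list has $M$ entries, solve for $z$ and output (4). Continue to relay.

To compute several sums in succession, the agents number the runs. Agent 1 announces the next run once its records show that everybody has reached Step 5. Old records are then discarded, and packets of old runs are ignored.

*3) Guaranteed Progress:* It remains to show that the scan soon succeeds. Add to $\mathcal N((t_0,t_1])$ a source $\sigma$ with $m_v$ unit *source arcs* to each $(v,t_0)$. Let $f(B)$ be the maximum flow from $\sigma$ to $\{(v,t_1):v\in B\}$.

**Theorem 2 (Flow Concentration).** *Let $\Delta>0$ and $M\ge10\Delta$. Suppose that $(t_0,t_1]$ consists of $\lceil\log N\rceil$ consecutive intervals, in each of which $\lambda_{v1}>56\Delta$ for all $v\ne1$. Then some $B\subseteq[N]$ satisfies*

$$|B|\le1+M/\Delta\qquad\text{and}\qquad f(B)\ge M/2.$$

The idea is that a network can keep every agent's share small only by spreading the data over more and more distinct groups of agents. We measure this spread by a fractional covering number and show that it would have to double in every interval.

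*Proof.* Start from $B=\{1\}$, and add agents as long as some addition raises $f$ by more than $\Delta$. At the end, $|B|\le1+M/\Delta$. Put $\phi=f(B)$, and suppose for contradiction that $\phi<M/2$.

**Step 1: Cuts and base paths.** For each $j\in[N]$, let $Y_j$ be the sink side of a minimum cut for $B\cup\{j\}$. Only unit arcs enter $Y_j$, and there are at most $\phi+\Delta$ of them. Since no memory arc enters,

$$(v,t)\in Y_j\ \Longrightarrow\ (v,t')\in Y_j\quad\text{for all }t'\le t.\tag{9}$$

In particular, $Y_j$ contains $(j,t)$ and $(1,t)$ for all $t$.

Fix $\phi$ *base paths* from $\sigma$ to $B\times\{t_1\}$ that share no unit arc. Each ends in $Y_j$, so it has a last arc entering $Y_j$, after which it stays inside. Call these $\phi$ arcs *final for $j$*, and call the other arcs entering $Y_j$ *surplus for $j$*. There are at most $\Delta$ surplus arcs for each $j$.

**Step 2: The covering number.** Define

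$$q_t=\min\Big\{\sum_jx_j:\ x\ge0,\ \sum_{j:(v,t)\in Y_j}x_j\ge1\ \text{ for all }v\Big\}.\tag{10}$$

Then $q_t\le N$, and $q_t$ is nondecreasing by (9).

The base paths leave $M-\phi$ source arcs unused. Each is surplus for every $j$ such that $Y_j$ contains its head. Summing the constraints of (10) over these arcs gives $M-\phi\le\Delta q_{t_0}$. Consequently, for all $t$,

$$q_t\ge5\qquad\text{and}\qquad\phi\le\Delta q_t.\tag{11}$$

We claim that $q_{t'}>2q_t$ for each of the given intervals $(t,t']$. This yields $q_{t_1}>N$, the desired contradiction. So write $q=q_t$ and suppose that $q_{t'}\le2q$.

Let $x$ be optimal in (10) at time $t'$. For a node $y$, put $\omega(y)=\sum_{j:y\in Y_j}x_j$. By (9), $\omega\ge1$ on all agent nodes up to time $t'$.

Duality at time $t$ gives weights $\mu_v\ge0$ with

$$\sum_v\mu_v=q,\qquad\sum_{v:(v,t)\in Y_j}\mu_v\le1\quad\text{for all }j.\tag{12}$$

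Hence $\sum_v\mu_v\,\omega(v,t)\le\sum_jx_j\le2q$. The set $W=\{v:\omega(v,t)\le4\}$ therefore has $\mu$-weight at least $q/2$. Also $1\notin W$, because $\omega(1,t)=q_{t'}\ge5$.

**Step 3: Every route must enter new cuts.** For $v\in W$, a node $y$ and an arc $a$, put

$$\omega_v(y)=\sum_{j:\ y\in Y_j,\ (v,t)\notin Y_j}x_j,\qquad \chi(a)=\min\Big\{\frac12,\sum_{j:\ a\text{ enters }Y_j}x_j\Big\}.$$

We have $\omega_v(v,t)=0$ and $\omega_v(1,t')=q_{t'}-\omega(v,t)\ge1$.

Take more than $56\Delta$ paths from $(v,t)$ to $(1,t')$ that share no unit arc. Truncate each at its first node with $\omega_v\ge1/2$. Along an arc, $\omega_v$ increases by at most the weight of the sets entered. So $\chi$ sums to at least $1/2$ along each truncated path, and only transmission arcs contribute.

The tail $y$ of an arc on such a path satisfies $\omega_v(y)<1/2$, and thus $\omega(y)<9/2$. Let $\mathcal E$ be the set of all transmission arcs whose tail has $\omega<9/2$.

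**Step 4: Truncated routes overlap little.** Fix $a\in\mathcal E$ with tail $y$, and let $W_a$ be the set of $v\in W$ whose truncated paths use $a$. If $v\in W_a$, then $\omega(y)\ge1$, and

$$\sum_{j:\ y\in Y_j,\ (v,t)\in Y_j}x_j=\omega(y)-\omega_v(y)\ge\frac{\omega(y)}2.$$

Multiply by $\mu_v$ and sum over $W_a$. By (12), the left side sums to at most $\omega(y)$. Hence $W_a$ has $\mu$-weight at most 2. Each $v$ uses $a$ at most once, so Step 3 gives

$$2\sum_{a\in\mathcal E}\chi(a)>\frac q2\cdot56\Delta\cdot\frac12=14\Delta q.\tag{13}$$

**Step 5: The cuts are too small for this.** Bound $\chi(a)$ by the weight of the $j$ for which $a$ is surplus, plus the minimum of $1/2$ and the weight of the $j$ for which $a$ is final. The surplus terms sum to at most $\Delta q_{t'}\le2\Delta q$.

The final terms occur only on base paths. Consider a base path that meets $\mathcal E$, and let $a^*$ be its last arc in $\mathcal E$. If an earlier arc of this path is final for $j$, then the tail of $a^*$ lies in $Y_j$. The earlier arcs therefore contribute less than $9/2$ in total, and $a^*$ contributes at most $1/2$. By (11),

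$$\sum_{a\in\mathcal E}\chi(a)\le2\Delta q+5\phi\le7\Delta q.$$

This contradicts (13), which proves the claim and the theorem. ∎

**Remark:** The set $B$ may depend on the entire schedule. Coding makes this harmless, because the transmissions (5) are the same whichever set is eventually selected.

### B. Communication Cost Analysis

Initially $M=Ng$, so by (8) there are at most $6\log N+1$ phases. The forms in a list are independent, so a list has at most $Ng$ entries. A phase thus creates at most $N^2g$ records, each of $O(\log(NP/\delta))$ bits.

The label, the records and the decisions together take $O(N^2P\log N\log(NP/\delta))$ bits. For large enough $c_0$, this is at most $b/4$, which leaves $b/2$ bits for the symbol and $b/4$ bits for a run number. Likewise $|\mathbb F|\ge2^{b/12}\ge|\Xi|$. No side channel or shared randomness is needed.

### C. Complexity Analysis

An agent stores at most $Ng$ payload symbols, that is, $O(N)$ models. All other work is Gaussian elimination in dimension at most $Ng$. Once $\mathbb F$ has been fixed, the computation per packet is polynomial in $N$, $P$ and $b$.

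## VI. Lower Bounds and Discussions

Theorem 1 has a polylogarithmic overhead and a condition on the packet length. Neither can be removed.

**Theorem 3 (Necessity of Overhead and Long Packets).** *Let $N\ge5$. Consider a protocol in the model of Section III under which, for every schedule and all inputs, all agents output $\Sigma$ by time $\tau_K$ with probability at least $2/3$.*

*(a) If $P\ge N$, then for any packet length,*

$$K\ge\frac1{24}\Big\lfloor\frac{\log(N-1)}2\Big\rfloor.$$

*This holds even if the agents are told the whole past schedule.*

*(b) If $P=1$ and the protocol never outputs a wrong sum, then*

$$4Kb\ge(N-2)\log\tfrac32-2\log N-1.$$

The proof is in Appendix C.

**Remark:** Part (a) allows arbitrary nonlinear coding. Its network is a path in every slot, like a platoon whose members keep changing places. Part (b) shows that summing one $O(\log N)$-bit number with packets of that size can take $\Omega(N/\log N)$ windows. Long vectors, such as policy networks, thus behave differently from scalars.

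These results are asymptotic, and our constants are large. We make no claim of a practical gain at the fleet sizes simulated in [1]. We also assume that no agent crashes or lies.

## VII. Conclusions & Future Work

Under the stated size conditions, exact policy averaging takes between one and $O(\log^2N)$ single-model delivery windows on every unknown schedule. The time to send one model is therefore the right measure of the cost of serverless collaboration, even when contacts are much shorter than a model. The worst-case overhead lies between orders $\log N$ and $\log^2N$, and we have not closed this gap. It also remains to find the weakest size condition, and to handle agents that leave permanently.

## Appendix: Proofs

### A. Proof of Theorem 1

We first show that coding realizes any prescribed flow.

**Lemma 1.** *Condition on the execution up to time $t_0$, and suppose that all agents are then in the same phase. Fix $t_1>t_0$ and $B\subseteq[N]$. The probability that the phase is still open at time $t_1$ and $\dim\mathcal K_B<f(B)$ is at most $NM^2/|\Xi|$.*

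*Proof.* Take $f(B)\le M$ flow paths that share no unit arc. Shortcutting along memory arcs, we may assume that each uses fewer than $N$ transmissions. Assign to each path the coordinate form of its source arc. These forms are independent.

Process the transmissions on the paths in order of emission, breaking ties arbitrarily, and stop if the phase closes. At each one, replace the form of its path by the form of the emitted packet.

Just before the replacement, the old form lies in $\mathcal K_u$, where $u$ is the sender. Indeed, $u$ either owns that coordinate or has received the preceding packet of the path. If the current forms are independent, then $\mathcal K_u$ is not contained in the span $S$ of the other paths' forms.

Choose a linear functional that vanishes on $S$ but not on $\mathcal K_u$. Applied to the form of (5), it gives a nonzero polynomial in $\beta$ of degree less than $M$. Since $\beta$ is fresh, independence is lost with probability at most $M/|\Xi|$.

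There are at most $NM$ replacements. If all preserve independence, then $\mathcal K_B$ contains $f(B)$ independent forms at time $t_1$. ∎

*Proof of Theorem 1.* Identity (4) holds for all values of the coins, so every output is correct.

Suppose that agent 1 enters a non-final phase during window $k$, with $k=0$ for the first phase. As long as the phase stays open, the following events occur.

By time $\tau_{k+1}$, all agents have entered the phase, because a window contains a route from agent 1 to everybody. Let $I$ consist of the next $6721\lceil\log N\rceil$ windows, and put $\Delta=10g$. Since $6721P>56\Delta$ and $M\ge10\Delta$, Theorem 2 gives a set $B^*$ with

$$f(B^*)\ge M/2,\qquad|B^*|\le1+\frac M{10g}\le\frac{0.11M}g.$$

This set depends only on the schedule, the interval $I$ and the numbers $m_v$. By Lemma 1, $\dim\mathcal K_{B^*}\ge M/2$ at the end of $I$, except with probability $N^3g^2/|\Xi|$.

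One window later, agent 1 knows all records created by the end of $I$, so $\dim\hat{\mathcal K}_{B^*}\ge M/2$. At the end of its scan, no agent can add more than $2g$ dimensions to $\hat{\mathcal K}_B$. Therefore

$$M/2\le\rho+2g|B^*|\le\rho+0.22M.$$

Thus $\rho\ge M/4$, and the phase closes. A non-final phase lasts at most $6721\lceil\log N\rceil+2$ windows.

In the final phase, $M<1200P$. Allow one window for all agents to enter it, and consider the next 1200 windows. A finite cut for $\{j\}$ either contains all $M$ source arcs or separates some $(v,t_0)$, $v\ne j$, from $(j,t_1)$. In both cases its capacity is at least $M$, so $f(\{j\})=M$. We apply Lemma 1 to each $j$ to conclude that all agents output $\Sigma$. After one more window, agent 1 knows this.

The total is $O(\log^2N)$ windows. Lemma 1 was applied at most $6\log N+N\le5N$ times, so the failure probability is at most $5N^4g^2/|\Xi|\le\delta$.

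For the converse, let $t<\tau_1$. For some $i\ne j$, at most $P-1$ transmission arcs separate $(i,0)$ from $(j,t)$. Fix the coins and all inputs except $\theta^{(i)}$. By induction over time, everything on the sink side is a function of the cut packets, which contain at most $(P-1)b\le dw-1$ bits. The sum takes $2^{dw}$ equally likely values, so agent $j$ is correct with probability at most $1/2$. ∎

### B. Proofs of the Corollaries

*Proof of Corollary 1.* Put $b=\lfloor dw/(4N^2)\rfloor$. For large enough $c_2$, we have $P=\lceil dw/b\rceil\le6N^2$, and (2) holds. Group the bits on each link into consecutive blocks of length $b$. Treat a block as a packet that is emitted with its first bit and received with its last, and run CSM.

Fix a window of the link schedule and a finite cut between two agents in its packet network. Let $X_t$ be the set of agents on the source side at time $t$. These sets increase with $t$. By the definition of a window, at least $dw$ bits are sent on links $(u,v)$ in slots $t$ with $u\in X_{t-1}$ and $v\notin X_t$.

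For each link, these slots form an interval. All but at most $2b$ of its bits in that interval belong to blocks lying wholly inside it, and the arcs of those blocks are cut. The cut therefore has capacity at least $dw/b-2N^2\ge2N^2$. Any three consecutive windows of the link schedule thus carry $P$ packets between each pair, and Theorem 1 applies. ∎

*Proof of Corollary 2.* At state $s$, give agent $i$ the $2w$-bit key formed by the level of $\hat V_i(s)$ followed by $i-1$. The largest key is found bit by bit, for all states in parallel. Each step uses one sum, which counts the agents whose key matches the known prefix and continues with a one.

Let $i(s)$ own the largest key. In one further sum, agent $i(s)$ contributes the numerators of $\pi_{i(s)}(\cdot|s)$, and the others contribute zero at $s$. All agents thereby obtain $\pi_{\rm mix}(\cdot|s)=\pi_{i(s)}(\cdot|s)$. The argument of Appendix A applies to each of these $2w+1$ runs.

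Put $U=\max_iV^{\pi_i}$. By monotonicity,

$$(\mathcal T^{\pi_{\rm mix}}U)(s)\ge(\mathcal T^{\pi_{i(s)}}V^{\pi_{i(s)}})(s)=V^{\pi_{i(s)}}(s)\ge U(s)-2\epsilon.$$

Iterating $\mathcal T^{\pi_{\rm mix}}$ gives $V^{\pi_{\rm mix}}\ge U-2\epsilon/(1-\gamma)$. ∎

### C. Proof of Theorem 3

*Part (a).* Let $h=\lfloor\log(N-1)\rfloor$ and $n=2^h$. Place agents $1,\dots,n$ at the leaves of a complete binary tree. The $2^k$ leaves below a node of height $k$ form a *cluster* of level $k$.

In every slot, each internal node independently orders its two children at random. The leaves in the resulting order, followed by agents $n+1,\dots,N$, form a path. Each agent broadcasts one packet to its neighbors on this path. A cluster occupies an interval of the path, so only its *ends* are heard outside it.

Give agents $1,\dots,n$ independent uniform inputs, and give the others zero. In this part, all sums are reduced modulo $2^w$. Write $\theta_A$ for the inputs in a set $A$, $\Sigma_A$ for their sum, and $\bar A$ for the complement of $A$. By (3), agent $N$ outputs $\Sigma$ within $T=2KP$ slots with probability at least $2/3$. Fix the coins so that this remains true.

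Let $G^t$ denote the orders in slots $1,\dots,t$. Let $y_{v,t}$ be the packet of agent $v$ in slot $t$, which is a function of the inputs and $G^{t-1}$. Let $O_A^t$ list the packets sent by the ends of cluster $A$ up to slot $t$, and put $\mathcal F_A^t=(G^t,\theta_{\bar A},O_A^t)$. We use two facts.

- **(F1)** $\mathcal F_A^t$ determines everything known outside $A$ after slot $t$, and hence all packets sent outside $A$ up to slot $t+1$. This follows by induction on $t$.
- **(F2)** If a cluster $C$ contains $A$ or is disjoint from it, then $\mathcal F_A^t$ determines $O_C^t$. Indeed, an end of $C$ lies outside $A$ or is an end of $A$.

For a cluster $C$ of level $k\ge2$ with children $A,A'$, define the mutual information

$$J_C=I\big(\Sigma_A;\,O_A^T,O_{A'}^T\ \big|\ \Sigma,\theta_{\bar C},G^T\big).$$

**Lemma 2.** $J_C\ge\frac23dw-1$.

*Proof.* Let $Z=(G^T,\theta_{\bar C},O_A^T,O_{A'}^T)$, and fix a value of $Z$. This value determines all packets entering $A$. Run the agents of $A$ on these packets. Whether their ends emit the prescribed $O_A^T$ depends on $\theta_A$ alone, and likewise for $A'$. By induction on slots, the prescribed packets occur exactly when both tests pass. Hence $\theta_A$ and $\theta_{A'}$ are independent given $Z$.

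The output of agent $N$ is a function of $Z$. Conditional independence and Fano's inequality give

$$H(\Sigma_A|\Sigma,Z)\le H(\Sigma_A|Z)=H(\Sigma|Z,\Sigma_{A'})\le H(\Sigma|Z)\le1+\tfrac13dw.$$

On the other hand, $H(\Sigma_A|\Sigma,\theta_{\bar C},G^T)=dw$. ∎

For $v\le n$, let $H_k(v,t)=H(y_{v,t}\,|\,\Sigma,\mathcal F_Q^{t-1})$, where $Q$ is the cluster of level $k$ containing $v$. Note that $0\le H_k(v,t)\le b$.

**Lemma 3.** $\displaystyle J_C\le\frac4{2^k}\sum_{t\le T}\sum_{v\in C}\big(H_k(v,t)-H_{k-2}(v,t)\big)$.

*Proof.* Let $Q_1,\dots,Q_4$ be the grandchildren of $C$. In slot $t$, each $Q_i$ contains exactly one end $v_i$ of $A$ or $A'$, and $v_i$ is uniform on $Q_i$. The orders from slot $t$ onward are independent of the inputs and $G^{t-1}$. With $Z_t=(\Sigma,G^{t-1},\theta_{\bar C},O_A^{t-1},O_{A'}^{t-1})$, the chain rule therefore gives

$$J_C=\sum_{t\le T}\ \mathbb E_{v_1,\dots,v_4}\sum_{i=1}^4I\big(\Sigma_A;\,y_{v_i,t}\ \big|\ Z_t,y_{v_1,t},\dots,y_{v_{i-1},t}\big).$$

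Write each term as a difference of two conditional entropies of $y_{v_i,t}$. The first is at most $H_k(v_i,t)$, because $Z_t$ determines $(\Sigma,\mathcal F_C^{t-1})$.

The second is conditioned on $Z_t$, the preceding packets and $\Sigma_A$. All of these are functions of $(\Sigma,\mathcal F_{Q_i}^{t-1})$. For $Z_t$ and the packets, use (F1) and (F2). For $\Sigma_A$, either $A$ lies outside $Q_i$, or $Q_i\subseteq A$ and $\Sigma_A=\Sigma-\Sigma_{\bar A}$. The second entropy is thus at least $H_{k-2}(v_i,t)$. Averaging over $v_i$ proves the lemma. ∎

Combine the two lemmas and sum over the $n/2^k$ clusters of level $k$:

$$\frac n4\Big(\frac23dw-1\Big)\le\sum_{t\le T}\sum_{v\le n}\big(H_k(v,t)-H_{k-2}(v,t)\big).$$

Over the even levels $k\le h$, the right sides telescope to at most $nTb$. Since $dw>(P-1)b$ and $P\ge5$, we have $\frac23dw-1\ge Pb/3$. Hence $2KP=T\ge\lfloor h/2\rfloor P/12$, which proves (a).

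*Part (b).* Let $n=N-2$. Agents 1 and 2 are *hubs* with input zero, and everybody hears them. Each other agent is a *leaf*, which is heard only by one or both hubs. Its input is a bit placed in the first coordinate. Everybody transmits in every slot, so $\tau_K\le2K$.

An instance is described by $k,k'\in\mathbb Z_3^n$ with $k'-k\in\{0,1\}^n$, as follows.

| $(k_i,k_i')$ | (0,0) | (0,1) | (1,1) | (1,2) | (2,2) | (2,0) |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Input of leaf $i$ | 0 | 0 | 1 | 1 | 1 | 0 |
| Heard by hubs | 1, 2 | 1 | 1 | 1, 2 | 2 | 2 |

The vector $k$ determines which leaves hub 1 hears and what their inputs are. The vector $k'$ does the same for hub 2. The *transcript* consists of the $4Kb$ bits sent by the hubs in the first $2K$ slots.

Fix the coins so that hub 1 produces an output within $2K$ slots on at least half of the instances $(k,k)$. Classify these $k$ by their transcript and by their numbers of zeros, ones and twos. There are at most $2^{4Kb}N^2$ classes.

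Suppose that $k\ne k'$ lie in one class and $k'-k\in\{0,1\}^n$. By induction on slots, the instance $(k,k')$ has the same transcript, and hub 1 gives the same output as on $(k,k)$. Since $k$ and $k'$ have equal symbol counts, the pairs $(0,1)$, $(1,2)$ and $(2,0)$ occur equally often, and so at least once. By the table, the true sum on $(k,k')$ is smaller than on $(k,k)$ by the number of pairs $(2,0)$. Hub 1 is then wrong, which is impossible.

Thus any distinct $k,k'$ in a class have $k_i'-k_i=2$ for some $i$. Over $\mathbb F_3$, the multilinear polynomial $\prod_i(X_i-k_i-2)$ is nonzero at $k$ and vanishes at every other member of its class. These polynomials are linearly independent, so a class has at most $2^n$ members. Therefore $3^n/2\le2^{4Kb}N^22^n$, which proves (b). ∎

## References

[1] X. Yu, R. Li, C. Liang, and Z. Zhao, "Communication-efficient soft actor-critic policy collaboration via regulated segment mixture," arXiv:2312.10123, 2023.

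[2] T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine, "Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor," in *Proc. ICML*, 2018.

[3] C. Hu, J. Jiang, and Z. Wang, "Decentralized federated learning: A segmented gossip approach," arXiv:1908.07782, 2019.

[4] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[5] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[6] R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, 2011.

[7] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[8] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. STOC*, 2010.

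[9] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[10] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," in *Proc. PODC*, 2011.

[11] B. Haeupler, M. Kim, and M. Médard, "Optimality of network coding in packet networks," arXiv:1102.3569, 2011.

[12] S. Abshoff and F. Meyer auf der Heide, "Continuous aggregation in dynamic ad-hoc networks," in *Proc. SIROCCO*, 2014.

[13] I. Jahja and H. Yu, "Sublinear algorithms in T-interval dynamic networks," in *Proc. SPAA*, 2020.

[14] Q. Bramas, T. Masuzawa, and S. Tixeuil, "Distributed online data aggregation in dynamic graphs," arXiv:1602.01065, 2016.

[15] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," in *Proc. DISC*, 2011.

[16] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "On the complexity of information spreading in dynamic networks," in *Proc. SODA*, 2013.

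[17] S. Jaggi et al., "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.

[18] W. Mader, "Existence of vertices of local connectivity k in digraphs of large outdegree," *Combinatorica*, 1995.

[19] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[20] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dyn. Syst.*, 2004.

[21] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *J. ACM*, 2014.

[22] Y. Zhao, H. Yu, and B. Chen, "Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions," in *Proc. PODC*, 2014.

[23] A. Blokhuis, "On the Sperner capacity of the cyclic triangle," *J. Algebraic Combin.*, 1993.
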